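# A Simple Proof of the Decomposition Bound for Marginal MAP

Claude

*Autonomous unpublished manuscript*

## Abstract

The decomposition bound of Ping, Liu and Ihler controls a power sum over a graphical model by a product of power sums over its cliques. It covers marginalization, MAP and marginal MAP at once. Known arguments rest on Hölder's inequality or on entropy inequalities. We give a self-contained proof that rests instead on the fact that the maximum of a sum is at most the sum of the maxima. The idea is to read the weights as amplitudes of Gumbel noise shared by all cliques. The same representation shows that the bound is jointly convex, and leads to its dual form without a minimax theorem.

## 1 Introduction

Inference in a graphical model eliminates variables by maximization (MAP), by summation (the partition function), or by a mixture of the two (marginal MAP). Exact elimination is usually too expensive, so one looks for upper bounds that can be evaluated clique by clique.

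For MAP, such a bound is immediate:

$$\max_x \sum_\alpha \theta_\alpha(x_\alpha)\le \sum_\alpha \max_{x_\alpha}\theta_\alpha(x_\alpha). \tag{1}$$

This is the basis of dual decomposition [13]. The main theorem of Ping, Liu and Ihler [12, Theorem 4.1] extends (1) to *power sums*, which include all three tasks. Their proof quotes Hölder's inequality once per variable. Since Hölder's inequality is the one-variable case of the theorem, all of the analytic work lies in that citation.

In this work, we show that (1) already proves the general theorem. The proof has three features:

1. *Elementary*: it consists of (1) and one identity, obtained by multiplying distribution functions. It uses no form of the Hölder, Young, AM–GM, Jensen or Gibbs inequalities.
2. *Uniform*: it covers any mixture of zero and positive weights, and factors with zero entries, without limits or normalization.
3. *Reusable*: it also gives joint convexity in the potentials and weights, from which we derive the dual form [12, Theorem 4.2].

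Section 2 fixes notation and Section 3 reviews earlier arguments. Section 4 states the results and explains the method, and Section 5 concludes. The full proof of the main theorem is Supplement A, which needs only the definitions in Section 2.

## 2 Background

Let $x=[x_1,\dots,x_n]\in\mathcal X^n$ with $\mathcal X$ finite, and let $V=\{1,\dots,n\}$. A graphical model is given by a finite family $\mathcal F$ of cliques $\alpha\subseteq V$, with repetitions allowed, and a log potential

$$\theta(x)=\sum_{\alpha\in\mathcal F}\theta_\alpha(x_\alpha).$$

Each $\theta_\alpha$ takes values in $[-\infty,\infty)$, so zero probabilities are permitted.

The power sum of a non-negative function $\psi$ with weight $w>0$ is $[\sum_{x_i}\psi(x_i)^{1/w}]^w$. For $w=0$ it is defined as $\max_{x_i}\psi(x_i)$. We work with logarithms, where this operation becomes

$$S_i^{w}g=w\log\sum_{x_i}e^{g/w}\quad(w>0),\qquad S_i^0g=\max_{x_i}g .$$

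Given $\alpha=\{k_1<\dots<k_c\}$, a function $f(x_\alpha)$ and non-negative weights $\mathbf w=(w_i)_{i\in\alpha}$, put

$$\Phi_{\mathbf w}(f)=S_{k_c}^{w_{k_c}}\cdots S_{k_1}^{w_{k_1}}f .$$

This is the logarithm of the iterated power sum of $e^f$, taken in the order $x_1,\dots,x_n$.

The quantity to be bounded is the weighted log partition function $\Phi_{\boldsymbol\tau}(\theta)$, where $\boldsymbol\tau=(\tau_i)_{i\in V}$. Unit weights give the log partition function, and zero weights give the MAP value. Unit weights followed by zero weights give marginal MAP.

## 3 Related Work

The usual route to bounds of this type is to iterate Hölder's inequality [7]. This gives the mixed-norm inequality of Benedek and Panzone [3] (see also [1, Theorem 3.1]), and Finner's inequality [4], in which each clique has a single weight. It also gives the weighted mini-bucket bound of Liu and Ihler [10], and the theorem of [12]. Written out in full, this route has four stages:

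1. Derive the weighted AM–GM inequality from convexity.
2. Normalize the factors and sum, to obtain Hölder's inequality.
3. Extend it to factors of weight zero.
4. Iterate over the variables.

A second route uses entropy, as in Friedgut [5] and Globerson and Jaakkola [6]. One first proves a variational formula for $\Phi_{\boldsymbol\tau}$ [9, 10], which rests on the non-negativity of relative entropy. One then uses the fact that conditioning reduces entropy.

Our tool comes from random perturbation methods. That a log-sum-exp is the expected maximum under Gumbel noise is classical, and underlies discrete choice theory [11]. Expected maxima are also a familiar source of convex functions and norms [2]. The closest work to ours is that of Hazan and Jaakkola [8], whose Lemma 1 and Theorem 1 express the log partition function by alternating expectations and maxima. Identity (3) below is their formula with a weight on each noise term, and our verification of it is their computation. They obtain upper bounds by moving the expectations outside the maxima, which leaves a MAP problem on the whole graph.

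We keep the alternation intact and divide each noise term among the cliques. To our knowledge, this derivation of the decomposition bound is new. The theorems themselves are due to [12].

## 4 Fully Decomposed Upper Bound

We prove the main theorem of [12], stated here in logarithmic form.

**Theorem 4.1.** *Let $\tau_i\ge0$ for $i\in V$. For each $\alpha\in\mathcal F$, let $\mathbf w^\alpha=(w_i^\alpha)_{i\in\alpha}$ be non-negative weights such that $\sum_{\alpha\ni i}w_i^\alpha=\tau_i$ for every $i$. Then*

$$\Phi_{\boldsymbol\tau}(\theta)\le\sum_{\alpha\in\mathcal F}\Phi_{\mathbf w^\alpha}(\theta_\alpha). \tag{2}$$

The proof is in Supplement A. What separates (2) from (1) is that every term of (2) is computed with a different operator. We remove this difference by writing

$$\Phi_{\mathbf w}(f)=M\Big[f(x_\alpha)+\sum_{i\in\alpha}w_i\gamma_i(x_i)\Big], \tag{3}$$

where $\gamma$ is Gumbel noise and $M$ is a composition of maxima and expectations. The operator $M$ depends on neither the clique nor the weights, and its argument is linear in $(f,\mathbf w)$. The condition $\sum_{\alpha\ni i}w_i^\alpha=\tau_i$ says exactly that the perturbed cliques add up to the perturbed model. Thus (2) is (1) with $M$ in place of $\max$.

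### 4.1 Cost-shifting and Convexity

To tighten the bound, [12] introduces real functions $\delta_i^\alpha(x_i)$ for $i\in\alpha$ and reparameterizes the model as

$$\tilde\theta_i=\sum_{\alpha\ni i}\delta_i^\alpha,\qquad \tilde\theta_\alpha=\theta_\alpha-\sum_{i\in\alpha}\delta_i^\alpha .$$

These terms still sum to $\theta$. Give node $i$ its own weight $w_i\ge 0$, and require

$$w_i+\sum_{\alpha\ni i}w_i^\alpha=\tau_i\qquad(i\in V). \tag{4}$$

Theorem 4.1, with the nodes as extra cliques, then gives

$$\Phi_{\boldsymbol\tau}(\theta)\le L(\delta,\mathbf w):=\sum_{i\in V}\Phi_{w_i}(\tilde\theta_i)+\sum_{\alpha\in\mathcal F}\Phi_{\mathbf w^\alpha}(\tilde\theta_\alpha).$$

By (3), each term of $L$ is $M$ applied to an affine function of $(\delta,\mathbf w)$. Since $M$ is subadditive and positively homogeneous, $L$ is jointly convex, including at zero weights.

### 4.2 Dual Form

Let $\mathbb L$ be the local polytope. It consists of the families $\mathbf b=\{b_i,b_\alpha\}$ of probability distributions in which $b_\alpha$ has marginal $b_i$ for every $i\in\alpha$. With $\mathrm{pa}_i^\alpha=\{j\in\alpha:j>i\}$, define the free energy

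$$F(\mathbf b,\mathbf w)=\sum_\alpha\langle\theta_\alpha,b_\alpha\rangle+\sum_i w_iH(x_i;b_i)+\sum_\alpha\sum_{i\in\alpha}w_i^\alpha H(x_i\mid x_{\mathrm{pa}_i^\alpha};b_\alpha),$$

where $H$ denotes entropy or conditional entropy, and $0\cdot(-\infty)=0$.

**Theorem 4.2.** *For real-valued potentials and any non-negative weights,*

$$\min_\delta L(\delta,\mathbf w)=\max_{\mathbf b\in\mathbb L}F(\mathbf b,\mathbf w). \tag{5}$$

*In particular, the two sides have the same minimum over the weights satisfying (4). If the potentials may equal $-\infty$, then (5) holds with $\inf_\delta$ in place of $\min_\delta$.*

The proof is in Supplement B. The argument in [12] quotes the variational formula from [9], and then exchanges a minimum and a maximum, which requires strong duality and the concavity of conditional entropy. We need none of these inputs. Subadditivity and a single differentiation replace them.

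## 5 Conclusion

Once the weights are read as amplitudes of shared Gumbel noise, all power sums are values of one subadditive operator. The decomposition bound for marginalization and marginal MAP then holds for the same reason as dual decomposition for MAP. The same observation accounts for its convexity and leads to its dual form.

## References

[1] N. Albuquerque, G. Araújo, D. Pellegrino, and J. B. Seoane-Sepúlveda. Hölder's inequality: some recent and unexpected applications. arXiv:1412.2017, 2014.

[2] S. Aulbach, M. Falk, and M. Zott. The space of D-norms revisited. arXiv:1403.6016, 2014.

[3] A. Benedek and R. Panzone. The spaces $L^p$, with mixed norm. *Duke Mathematical Journal*, 1961.

[4] H. Finner. A generalization of Hölder's inequality and some probability inequalities. *Annals of Probability*, 1992.

[5] E. Friedgut. Hypergraphs, entropy, and inequalities. *American Mathematical Monthly*, 2004.

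[6] A. Globerson and T. Jaakkola. Approximate inference using conditional entropy decompositions. In *AISTATS*, 2007.

[7] G. H. Hardy, J. E. Littlewood, and G. Pólya. *Inequalities*. Cambridge University Press, 1952.

[8] T. Hazan and T. Jaakkola. On the partition function and random maximum a-posteriori perturbations. In *ICML*, 2012. arXiv:1206.6410.

[9] Q. Liu. *Reasoning and Decisions in Probabilistic Graphical Models – A Unified Framework*. PhD thesis, University of California, Irvine, 2014.

[10] Q. Liu and A. Ihler. Bounding the partition function using Hölder's inequality. In *ICML*, 2011.

[11] D. McFadden. Conditional logit analysis of qualitative choice behavior. In *Frontiers in Econometrics*, 1974.

[12] W. Ping, Q. Liu, and A. Ihler. Decomposition bounds for marginal MAP. In *NIPS*, 2015. arXiv:1511.02619.

[13] D. Sontag, A. Globerson, and T. Jaakkola. Introduction to dual decomposition for inference. In *Optimization for Machine Learning*, 2011.

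[14] M. Wainwright, T. Jaakkola, and A. Willsky. A new class of upper bounds on the log partition function. *IEEE Transactions on Information Theory*, 2005.

# Supplement

## A Proof of Theorem 4.1

Let $\gamma_i(s)$, for $i\in V$ and $s\in\mathcal X$, be independent random variables with distribution function $t\mapsto\exp(-\kappa e^{-t})$. Both tails decay at least exponentially, and changing $\kappa>0$ translates the law, so we may choose $\kappa$ to make the mean zero. For a function $h(x,\gamma)$, define

$$M_ih=\mathbb E_{\gamma_i}\max_{x_i}h,\qquad M=M_n\cdots M_1,$$

where $\mathbb E_{\gamma_i}$ integrates out only the vector $(\gamma_i(s))_{s\in\mathcal X}$. Every function below is bounded above by a multiple of $1+\|\gamma\|_1$, so all expectations exist in $[-\infty,\infty)$.

*Proof.* We first check that, for a deterministic function $g(x_i)$ and any $w\ge0$,

$$M_i\big[g(x_i)+w\gamma_i(x_i)\big]=S_i^wg. \tag{6}$$

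Write $m=S_i^wg$. If $w=0$ or $m=-\infty$, then (6) holds by definition. Otherwise, independence gives

$$\Pr\Big(\max_s\,[g(s)+w\gamma_i(s)]\le t\Big)=\prod_s\exp\big(-\kappa e^{(g(s)-t)/w}\big)=\exp\big(-\kappa e^{(m-t)/w}\big).$$

So the maximum is distributed as $m$ plus $w$ times a single noise variable, and its mean is $m$.

Now apply $M_1,\dots,M_n$ in turn to $f(x_\alpha)+\sum_{i\in\alpha}w_i\gamma_i(x_i)$. For $i\in\alpha$, by (6), $M_i$ removes the $i$th noise term and applies $S_i^{w_i}$ to the deterministic part. The later noise terms pass through as additive constants. For $i\notin\alpha$, neither $x_i$ nor $\gamma_i$ occurs, so $M_i$ changes nothing. The result is $\Phi_{\mathbf w}(f)$, which is (3).

By (1), each $M_i$ is subadditive. Each is also monotone, so their composition $M$ is subadditive. Using (3) on both ends, and $\tau_i=\sum_{\alpha\ni i}w_i^\alpha$ on the left,

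$$
\begin{aligned}
\Phi_{\boldsymbol\tau}(\theta)
&=M\Big[\sum_\alpha\Big(\theta_\alpha(x_\alpha)+\sum_{i\in\alpha}w_i^\alpha\gamma_i(x_i)\Big)\Big]\\
&\le\sum_\alpha M\Big[\theta_\alpha(x_\alpha)+\sum_{i\in\alpha}w_i^\alpha\gamma_i(x_i)\Big]
=\sum_\alpha\Phi_{\mathbf w^\alpha}(\theta_\alpha).\qquad\blacksquare
\end{aligned}
$$

## B Dual Representation

### B.1 A Single Clique

Label the variables of a clique $1,\dots,c$, and let $f$ be real-valued. Write $\Phi(u)=\Phi_{\mathbf w}(f)$ for $u=(f,\mathbf w)$. By (3), $\Phi$ is subadditive and positively homogeneous in $u$. The bound $Mh-Mh'\le M|h-h'|$ also gives

$$|\Phi_{\mathbf w}(f)-\Phi_{\mathbf w'}(f')|\le\|f-f'\|_\infty+\|\mathbf w-\mathbf w'\|_1\,\mathbb E\max_s|\gamma_1(s)|. \tag{7}$$

For a distribution $b$ on the clique, define the linear function

$$\ell_b(f,\mathbf w)=\langle f,b\rangle+\sum_{i=1}^c w_iH(x_i\mid x_{i+1:c};b).$$

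When all weights are positive, set $f_0=f$ and $f_i=S_i^{w_i}f_{i-1}$. As in [10, 12], the *belief* at $u$ is the distribution $\mu$ with conditionals

$$\mu(x_i\mid x_{i+1:c})=\exp\big[(f_{i-1}-f_i)/w_i\big].$$

These sum to one over $x_i$ by the definition of $f_i$. The next proposition rederives the known gradient and variational formulas [9, 10, 12].

**Proposition B.1.**

*(i) If $u$ has positive weights and belief $\mu$, then the derivative of $\Phi$ at $u$ is $\ell_\mu$, and $\Phi(u)=\ell_\mu(u)$.*

*(ii) For every $v$ with non-negative weights and every distribution $b$, we have $\ell_b(v)\le\Phi(v)$.*

*Proof.* At positive weights each $f_i$ is smooth in $u$. Differentiating $\sum_{x_i}\mu(x_i\mid x_{i+1:c})=1$ gives

$$df_i=\sum_{x_i}\mu(x_i\mid x_{i+1:c})\,\big[df_{i-1}-\log\mu(x_i\mid x_{i+1:c})\,dw_i\big].$$

Take expectations under $\mu$ and sum over $i$. The sum telescopes to $d\Phi=\ell_\mu(df,d\mathbf w)$.

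For $t>0$ we have $\Phi(u+tv)\le\Phi(u)+t\Phi(v)$, with equality when $v=u$. Subtracting $\Phi(u)$, dividing by $t$ and letting $t\to0$ gives $\ell_\mu(v)\le\Phi(v)$, with equality when $v=u$. This proves (i), and proves (ii) whenever $b$ is a belief.

Every strictly positive $b$ is the belief at $(\log b,\mathbf 1)$, because $f_i$ is then the log marginal of $x_{i+1:c}$. Continuity in $b$ completes (ii). $\blacksquare$

### B.2 Proof of Theorem 4.2

*Proof.* We use the standard moment-matching argument (e.g., [14]). Suppose first that the potentials are real. We do not impose (4).

For $\mathbf b\in\mathbb L$ the cost-shifting terms cancel, so Proposition B.1(ii) gives, for every $\delta$,

$$F(\mathbf b,\mathbf w)=\sum_i\ell_{b_i}(\tilde\theta_i,w_i)+\sum_\alpha\ell_{b_\alpha}(\tilde\theta_\alpha,\mathbf w^\alpha)\le L(\delta,\mathbf w). \tag{8}$$

Next we show that $L(\cdot,\mathbf w)$ has a minimizer. Adding a constant to $\delta_i^\alpha$ leaves $L$ unchanged, so we may restrict to the subspace where each $\delta_i^\alpha$ sums to zero. There $\max\tilde\theta_i\ge0$ and $\max(-\delta_i^\alpha)\ge\|\delta_i^\alpha\|_\infty/|\mathcal X|$. Since $\Phi_{\mathbf w}(f)\ge\max f$,

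$$L(\delta,\mathbf w)\ge\sum_\alpha\min\theta_\alpha+\frac1{|\mathcal X|}\sum_\alpha\sum_{i\in\alpha}\|\delta_i^\alpha\|_\infty .$$

Thus $L$ is continuous and tends to infinity on this subspace, and a global minimizer $\delta^*$ exists.

If all weights are positive, let $\boldsymbol\mu=\{\mu_i,\mu_\alpha\}$ be the beliefs at $\delta^*$. By Proposition B.1(i),

$$0=\frac{\partial L}{\partial\delta_i^\alpha(x_i)}=\mu_i(x_i)-\sum_{x_{\alpha\setminus i}}\mu_\alpha(x_\alpha).$$

Hence $\boldsymbol\mu\in\mathbb L$. By Proposition B.1(i) again, (8) is an equality at $\mathbf b=\boldsymbol\mu$ and $\delta=\delta^*$. This proves (5) for positive weights.

Both sides of (5) are Lipschitz in $\mathbf w$: the left by (7), and the right because each entropy lies in $[0,\log|\mathcal X|]$. So (5) extends to all non-negative weights, and both sides attain their minimum on the compact set defined by (4).

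Finally, suppose some entries equal $-\infty$. Replace each $\theta_\alpha$ by $\max(\theta_\alpha,-K)$, and call the resulting functions $L_K$ and $F_K$. They decrease pointwise to $L$ and $F$ as $K\to\infty$. Therefore

$$\inf_\delta L=\inf_K\min_\delta L_K=\inf_K\max_{\mathbb L}F_K=\max_{\mathbb L}F .$$

For the last equality, let $a=\inf_K\max_{\mathbb L}F_K$, so that $F\le a$ on $\mathbb L$. The sets $\{\mathbf b\in\mathbb L:F_K\ge a\}$ are nested, non-empty and compact. They therefore have a common point, at which $F=a$. $\blacksquare$
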